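# Zeros in a Variable Band: Tight Approximation Bounds for Proper Interval Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proper interval completion problem, **PIC**, asks for the fewest edges whose addition turns a graph into a proper interval graph. Equivalently, it asks for a reordering of a sparse symmetric matrix that stores the fewest zeros in a variable band with a monotone boundary. We determine its approximability up to polylogarithmic factors, assuming that NP has no subexponential algorithms.

Let $n$ be the number of vertices, $\omega$ the clique number, and $k$ the optimal value. For every $\varepsilon>0$, it is NP-hard to approximate **PIC** within $n^{1-\varepsilon}$, $\omega^{1-\varepsilon}$ or $k^{1-\varepsilon}$. This holds even for chordal graphs, whose matrices have a Cholesky factorization with no fill-in. We give randomized polynomial time algorithms with the nearly matching ratios $O(\omega\log^{9/2}n)$ and $O(k\log n)$. Thus the ratio is polylogarithmic whenever the clique number is. If edges may also be dropped, then we find a proper interval graph after only $O(k\sqrt{\log n})$ changes.

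**Key Words:** proper interval completion, sparse matrix ordering, bandwidth, hardness of approximation, tournament relaxation, randomized rounding.

**AMS Subject Classification:** 05C78, 65F50, 68Q17, 68W25, 90C27

## 1 Introduction

We study the number of zeros that must be stored when a sparse symmetric matrix is reordered into a band of variable width.

Let $G=(V,E)$ be the graph of the matrix, with $|V|=n$. Given an ordering $\pi$ of $V$, we say that a pair $a<b$ is *covered* if some edge $uv$ satisfies $u\le a<b\le v$. The covered pairs form the smallest band with a monotone boundary that contains all the nonzeros. The Cholesky factor stays inside this band. Let $z(\pi)$ count the covered pairs that are not edges. The *proper interval completion problem*, **PIC**, is
$$k=\operatorname{pic}(G):=\min_\pi z(\pi). \tag{1.1}$$

Our starting point is the work of Li, Pong, Sun and Wolkowicz [17] on doubly nonnegative, **DNN**, bounds for the min-cut problem. Their motivation is to reorder a matrix into a shape that limits fill-in. The same min-cut problem gives bounds on the bandwidth [20]. This raises the question of how closely *any* efficiently computable bound can follow the number of zeros that a storage shape introduces. We answer it for the variable band.

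The problem **PIC** is NP-hard [15]. It is fixed-parameter tractable [16], has a kernel with $O(k^3)$ vertices [5], and has a subexponential parameterized algorithm [7]. For the neighbouring problems, minimum fill-in can be approximated within eight times its optimal value [18]. The total number of edges in an interval supergraph can be approximated within $O(\sqrt{\log n}\log\log n)$ [11]. Approximation schemes for fill-in are excluded in [10], and constant ratios for interval completion in [8]. We know of no earlier polynomial inapproximability factor for **PIC**.

### 1.1 Main Contributions

Let $\omega$ denote the clique number of $G$. Our two theorems identify it as the parameter that governs the approximability of **PIC**.

**Theorem 1.1.** *The following hold even for connected chordal graphs.*

1. *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $k$ within any of the factors $n^{1-\varepsilon}$, $\omega^{1-\varepsilon}$, $k^{1-\varepsilon}$.*
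2. *Unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$, there is a constant $C$ such that no polynomial time algorithm approximates $k$ within $n/\log^C n$ for all large $n$.*

The theorem concerns the optimal value. It therefore applies to every bound computable in polynomial time, including eigenvalue, semidefinite and **DNN** bounds. It extends to randomized algorithms under the randomized versions of the assumptions.

**Theorem 1.2.** *For every graph, each of the following can be found in randomized polynomial time, with high probability:*

1. *an ordering with $z(\pi)=O(\omega k\log^{9/2}n)$;*
2. *an ordering with $z(\pi)=O(k^2\log n)$;*
3. *a proper interval graph on $V$ that differs from $G$ in $O(k\sqrt{\log n})$ added or deleted edges;*
4. *an ordering with $|E|+z(\pi)=O(\log^4n)\,(|E|+k)$.*

Item 1 gives a polylogarithmic ratio for planar graphs, bipartite graphs and graphs of bounded degree. The algorithm does not need to know $\omega$. Items 3 and 4 show that the hardness disappears if we may drop some nonzeros, or if we count all the stored entries.

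Several ideas come from earlier work.

- Making forbidden pairs expensive in order to create a gap is used for other completion problems in [6].
- Relaxing an ordering to a tournament is used for minimum linear arrangement in [4].
- QuickSort on tournaments, and the charging principle in Lemma 3.2, come from [2, 3].
- Section 4 uses an averaged form of the local density bound for bandwidth [13], the random partitions of [9, 12], and Rao's randomly weighted distances to cluster boundaries [19].

#### 1.1.1 Outline

We prove Theorem 1.1 in Section 2. In Section 3 we round a tournament relaxation and obtain Items 2 and 3 of Theorem 1.2. In Section 4 we repair the resulting ordering and obtain Items 1 and 4. Section 5 concludes.

### 1.2 Preliminaries

We write $N[v]$ for the closed neighbourhood of $v$, and $d$ for distance in $G$. Logarithms are to base two.

A *layout* is a map $f:V\to\mathbb R$ with $|f(u)-f(v)|\le1$ on every edge. Two vertices are *close* if their values differ by at most one. Let $z(f)$ count the close nonadjacent pairs. Proper interval graphs are exactly the graphs formed by the close pairs of real-valued maps [21]. The next standard lemma shows that (1.1) agrees with the definition by added edges.

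**Lemma 1.3.** *Sorting a layout $f$ gives an ordering with $z(\pi)\le z(f)$. Conversely, for every ordering we can compute an increasing layout whose close pairs are exactly the covered pairs.*

*Proof.* In a sorted layout, a covered pair lies between the ends of an edge and is therefore close.

For the converse, number the vertices in order. Let $l(i)$ be the least $l\le i$ such that $l=i$ or $\{l,i\}$ is covered. This function is nondecreasing. We place the vertices successively, keeping covered pairs at distance less than one and all other pairs at distance greater than one.

Set $f(1)=0$. If $l(i)=i$, set $f(i)=f(i-1)+2$. Otherwise, with $l=l(i)$ and $f(0)=-\infty$, take the midpoint of
$$\big(\max\{f(i-1),\,f(l-1)+1\},\ f(l)+1\big).$$
This interval is nonempty, since $l=i-1$ or $\{l,i-1\}$ is covered. □

The value $\operatorname{pic}$ is additive over components, so we assume that $G$ is connected and $n\ge2$. All our costs can be evaluated efficiently. Hence an expectation bound becomes a high probability bound, up to a constant factor, by repetition.

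## 2 Hardness of PIC

We use the following problem, which is NP-complete [14]. Given a tree $T$ on $N\ge2$ vertices and an integer $1\le b<N$, decide whether $T$ has *bandwidth* at most $b$. That is, decide whether there is a bijection $\sigma:V(T)\to\{1,\dots,N\}$ with $|\sigma(i)-\sigma(j)|\le b$ on all edges.

For an integer $W\ge N^2$, construct $G_W$ as follows. Subdivide every edge of $T$ with $b$ new vertices, which we call *light*. Then replace each original vertex $i$ by a clique $K_i$ of size $W$, all of whose vertices inherit the neighbours of $i$.

Replacing vertices by cliques in this way preserves chordality, so $G_W$ is connected and chordal. It has fewer than $N^2$ light vertices, and $n\le2NW$.

**Proposition 2.1.** *If $T$ has bandwidth at most $b$, then $\operatorname{pic}(G_W)\le3N^2W$. Otherwise $\operatorname{pic}(G_W)\ge W^2$.*

*Proof.* Let $\sigma$ have bandwidth at most $b$. Place all of $K_i$ at the point $(1+1/b)\sigma(i)$. For an edge $ij$ of $T$, the two cliques are at most $b+1$ apart. Spacing the $b$ light vertices evenly between them gives a layout.

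Vertices in different cliques are not close, and each light vertex is close to at most two cliques. Thus
$$z(f)\le 2N^2W+N^4\le3N^2W.$$

Conversely, let $f$ be a layout with $z(f)<W^2$. Choose $u_i\in K_i$ uniformly and independently. There are no edges between distinct cliques, so the expected number of close pairs among the $u_i$ is at most $z(f)/W^2<1$. Fix a choice with no close pair, and let $\sigma$ rank the values $f(u_i)$.

Consecutive values differ by more than one. For an edge $ij$ of $T$, the vertices $u_i,u_j$ are joined by a path with $b+1$ edges. Therefore
$$|\sigma(i)-\sigma(j)|<|f(u_i)-f(u_j)|\le b+1 .$$
Hence $T$ has bandwidth at most $b$. □

*Proof of Theorem 1.1.* Item 1: Choose $W$ polynomial in $N$ with $W^\varepsilon>9N^4$. Then
$$n^{1-\varepsilon}\cdot3N^2W\le6N^3W^{2-\varepsilon}<W^2,
\qquad
(3N^2W)^{2-\varepsilon}\le9N^4W^{2-\varepsilon}<W^2 .$$
Thus ratio $n^{1-\varepsilon}$ or $k^{1-\varepsilon}$ distinguishes the two cases of Proposition 2.1. So does ratio $\omega^{1-\varepsilon}$, since $\omega\le n$.

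Item 2: By the assumption, there is a $\delta>0$ such that the bandwidth problem for trees cannot be solved in time $2^{O(N^\delta)}$. Take $W=N^22^{\lceil N^\delta\rceil}$. Then $n=2^{O(N^\delta)}$ and $N\le(\log n)^{1/\delta}$. For $N>6$, the gap in Proposition 2.1 is
$$\frac{W}{3N^2}\ge\frac{n}{6N^3}>\frac{n}{(\log n)^{4/\delta}} .$$
Take $C=4/\delta$. □

## 3 A tournament relaxation

We now introduce a weaker objective that can be approximated well.

For an ordering $\pi$, a *gap* is an ordered pair $(u,v)$ such that $v\notin N[u]$ and $v$ lies between the first and last vertices of $N[u]$. It is *forward* if $u<v$, and *backward* otherwise. Let $g(\pi)$ be the number of gaps.

### 3.1 The model

Consider a tournament on $V$, with arcs denoted by $\to$. A nonadjacent pair is *resolved* if its vertices can be named $u,v$ so that
$$w\to v\quad\forall w\in N[u],\qquad u\to w\quad\forall w\in N[v]. \tag{3.1}$$
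If the tournament is an ordering, then every uncovered pair is resolved.

**Lemma 3.1.** *A tournament with $O(k\sqrt{\log n})$ unresolved nonadjacent pairs can be found in randomized polynomial time.*

*Proof.* Use one Boolean variable for the direction of each pair, and a variable $y_{uv}$ for each ordered nonadjacent pair. The *hard* clauses say that $y_{uv}$ implies each arc in (3.1). The *soft* clauses are $y_{uv}\vee y_{vu}$, one for each nonadjacent pair.

Replace each hard clause $p\vee q$ by $n^2$ pairs of clauses $p\vee s$, $\neg s\vee q$, with a fresh variable $s$ for each pair. An optimal ordering gives an assignment that violates at most $k$ clauses.

Conversely, the tournament of any assignment has at most as many unresolved pairs as there are violated clauses. This is clear if all the hard clauses hold. Otherwise at least $n^2$ clauses are violated.

Finally, minimizing the number of violated clauses in a 2CNF formula with $q$ variables has a randomized $O(\sqrt{\log q})$-approximation, based on semidefinite programming [1]. Here $q$ is polynomial in $n$. □

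### 3.2 Rounding

We apply QuickSort. A *call* on a set $C$ chooses a uniformly random *pivot* $p\in C$. It places the vertices $x\to p$ on the left and the remaining vertices on the right, and recurses on both sides. Let $C_p$ be the call whose pivot is $p$.

**Lemma 3.2.** *Fix $p$, and assign a set $X(C)\subseteq C\setminus\{p\}$ to each set $C\ni p$. Suppose that whenever the pivot of $C$ lies in $X(C)$, all later calls $C'\ni p$ have $X(C')=\emptyset$. Then $\mathbb E|X(C_p)|\le1$. This also holds conditionally on any history in which $p$ has not yet been a pivot.*

*Proof.* A call $C\ni p$ contributes $|X(C)|/|C|$ in conditional expectation. This equals the conditional probability that its pivot lies in $X(C)$. The latter event happens at most once. □

In particular, fix a second vertex $a$. We may take $X(C)$ to be the set of $x\in C$ with $a\to x\to p$ if $a\in C$, and the empty set otherwise. Such a pivot $x$ separates $a$ from $p$. The same is true with the arcs reversed. We call this the *separation bound*.

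**Proposition 3.3.** *If the tournament has $\tau$ unresolved nonadjacent pairs, then QuickSort returns an ordering with $\mathbb E\,g(\pi)\le18\tau$.*

*Proof.* By reversing all the arcs, it suffices to bound the expected number of forward gaps by $9\tau$.

Write $u\prec v$ if $w\to v$ for all $w\in N[u]$. Let $F$ be the set of nonadjacent pairs that are not comparable under $\prec$. Then $|F|\le\tau$. Let $e(u)$ be the last vertex of $N[u]$ in the output. At most $|F|$ forward gaps come from pairs in $F$. We count the others in two steps.

*Step 1: gaps $(u,p)$ with $p\prec u$.* Let $R$ be the set of pairs $(u,p)$ with $p\prec u$ that are separated by a pivot $q$ satisfying
$$u\to q\to p,\qquad q\le e(u).$$
Every forward gap $(u,p)$ with $p\prec u$ belongs to $R$. Note that $q\notin N[p]$, because $p\prec u$ and $u\to q$. We consider three cases.

- Suppose that $q$ is adjacent to $u$. Then $q\prec p$ fails because $p\to u$, and $p\prec q$ fails because $q\to p$. Hence $\{p,q\}\in F$. For this pair, we are counting vertices $u\in C_q$ with $p\to u\to q$. The separation bound gives an expected total of at most $|F|$.

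- Suppose that $\{u,q\}\in F$. For this pair, we are counting vertices $p\in C_q$ with $q\to p\to u$. Again the expected total is at most $|F|$.

- Otherwise $u\prec q$. The vertex $u'=e(u)$ ends to the right of $q$ although $u'\to q$, so $u'\notin C_q$. Thus an earlier pivot $w$ sent $u,p,q$ to the left, with $w=u'$ or $w\to u'$.

  Since $q\to w$ and $u\prec q$, we have $w\notin N[u]$. Therefore $u\to w\to u'$, which gives $\{u,w\}\in F$. For this pair, the expected number of $q\in C_w$ with $u\to q\to w$ is at most one. Given the history through $C_w$, each such $q$ accounts for at most one $p$ in expectation, by the separation bound for $q\to p\to u$. The expected total is at most $|F|$.

In each case the direction of an arc fixes the roles of the two vertices in the pair from $F$. Hence $\mathbb E|R|\le3|F|$.

*Step 2: gaps $(u,v)$ with $u\prec v$.* Here $e(u)\to v$, but $v<e(u)$. So these two vertices are separated by a pivot $p$ with $v\to p\to e(u)$. It follows that $p\notin N[u]$ and that $u\prec p$ fails.

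Thus $\{u,p\}\in F$ or $p\prec u$. In the latter case $u<v<p<e(u)$, so $(u,p)\in R$.

Fix $(u,p)$. For $C\ni p$, set
$$X(C)=\begin{cases}\{v\in C: u\prec v,\ v\to p\},&\text{if } C\cap N[u]\ne\emptyset,\\ \emptyset,&\text{otherwise.}\end{cases}$$
A pivot from $X(C)$ sends $p$ to the right and all of $C\cap N[u]$ to the left. So Lemma 3.2 applies, and $(u,p)$ accounts for at most one gap in expectation.

Membership of $(u,p)$ in $R$ is determined when $u$ and $p$ are separated, before $p$ becomes a pivot. We may therefore use the conditional form of the lemma for these pairs. The expected number of gaps in this step is at most $2|F|+\mathbb E|R|\le5|F|$.

The total is at most $|F|+3|F|+5|F|\le9\tau$. □

Combining Lemma 3.1 and Proposition 3.3, we obtain an ordering with
$$g:=g(\pi)=O(k\sqrt{\log n}). \tag{3.2}$$
We fix this ordering from now on, and identify $V$ with $\{1,\dots,n\}$.

### 3.3 Two consequences

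Call a vertex *touched* if it occurs in a gap. Let $U$ be the set of touched vertices, so that $|U|\le2g$.

**Lemma 3.4.** *Both vertices of a covered nonadjacent pair are touched.*

*Proof.* Let $u\le a<b\le v$, where $uv\in E$ and $ab\notin E$. If $av\in E$, then $(a,b)$ is a gap. Otherwise $u<a<v$, and $(v,a)$ is a gap. So $a$ is touched. The argument for $b$ is symmetric. □

*Proof of Theorem 1.2, Items 2 and 3.* Item 2: By Lemma 3.4 and (3.2),
$$z(\pi)\le|U|^2/2\le2g^2=O(k^2\log n).$$

Item 3: Let $e(i)=\max N[i]$, and let $\rho(1)\le\dots\le\rho(n)$ be the values $e(i)$ in sorted order. Define $H$ by joining $i<j$ when $j\le\rho(i)$. Since $\rho$ is nondecreasing, every pair covered by an edge of $H$ is an edge of $H$. So $H$ is a proper interval graph.

Fix $j$. Among the vertices $i<j$, let $d_j$ count the neighbours of $j$ in $G$. Let $\alpha_j$ count those for which $(i,j)$ is a gap, and $\beta_j$ those for which $(j,i)$ is a gap.

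Exactly $d_j+\alpha_j$ indices $i<j$ satisfy $e(i)\ge j$, and all indices $i\ge j$ do. Hence the earlier neighbours of $j$ in $H$ are the $d_j+\alpha_j$ vertices immediately before it. Its earlier neighbours in $G$ are all but $\beta_j$ of the $d_j+\beta_j$ vertices immediately before it.

These two sets differ in at most $\beta_j+|\alpha_j-\beta_j|$ elements. Summing over $j$ gives at most $2g$ changes. □

## 4 An upper bound in terms of the clique number

Few gaps need not imply few stored zeros. For example, listing a cycle in its natural order gives $O(n)$ gaps but covers every pair. We therefore keep the order of the untouched vertices and spread the touched vertices at random.

### 4.1 A lower bound from distances

**Lemma 4.1.** *For every $S\subseteq V$,*
$$\sum_{\substack{u,v\in S\\u\ne v}}\frac1{d(u,v)}=O(\log n)\cdot\min\big\{\omega(k+|S|),\ |E|+k\big\}.$$

*Proof.* Take an optimal layout, and let $m_i$ count the vertices of $S$ placed in $[i,i+1)$. These vertices are pairwise close. By Turán's theorem, they contain at least $m_i^2/(2\omega)-m_i/2$ nonadjacent pairs. Therefore
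$$Q:=\sum_i m_i^2\le\min\big\{\omega(2k+|S|),\ n+2|E|+2k\big\}.$$

If $d(u,v)\le t$ for an integer $t$, then the indices of their intervals differ by at most $t$. The number of such ordered pairs is at most
$$\sum_{|i-j|\le t}m_im_j\le(2t+1)Q.$$
Thus each dyadic range of distances contributes $O(Q)$. Finally, $n\le2|E|$ by connectivity. □

### 4.2 A random perturbation

**Lemma 4.2.** *Let $\eta:V\to\{0,\dots,n\}$ change by at most one along each edge. We can sample $\psi:V\to\mathbb R$ in polynomial time so that:*

1. *$|\psi(u)-\psi(v)|\le1/2$ on every edge;*
2. *$\psi(u)=0$ whenever $\eta(u)=0$;*
3. *if $s=\min\{d(u,v),\eta(u)\}\ge2$, then for every fixed $c\in\mathbb R$,*
$$\Pr\big[\,|\psi(u)-\psi(v)-c|\le1\,\big]=O(\log^3n)/s .$$

*Proof.* Put $L=\lceil\log n\rceil$. For $j=0,\dots,L-1$, choose a radius uniformly from $[2^j/4,2^j/2]$ and a random order of all vertices as centres. Assign each vertex to the first centre within that radius. The resulting clusters have diameter at most $2^j$ in the metric $d$.

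Consider the ball $B(u,t)$. It is split only if the first centre that reaches it does not reach all of it. For a given centre, this requires the radius to lie in an interval of length at most $2t$. Given the radius, the $i$-th closest centre to the ball is the first to reach it with probability at most $1/i$. Hence
$$\Pr[B(u,t)\text{ is split at scale }j]=O(t\log n/2^j). \tag{4.1}$$

Let $r_j(u)$ be the largest integer $t\le\eta(u)$ for which $B(u,t)$ lies in one cluster at scale $j$. Give each cluster an independent uniform multiplier in $[0,1]$, and let $\xi_j(u)$ be the multiplier of the cluster of $u$. Define
$$\psi(u)=\frac1{2L}\sum_{j=0}^{L-1}\xi_j(u)\,r_j(u).$$
Along an edge within a cluster, $r_j$ changes by at most one. At both ends of an edge between clusters, it is zero. This proves Item 1, and Item 2 is immediate.

For Item 3, choose $j$ with $2^j<s\le2^{j+1}$. Then $u$ and $v$ lie in different clusters at this scale. Conditionally on everything except $\xi_j(u)$, the required probability is at most $8L/(r_j(u)+1)$.

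By (4.1), we have $\Pr[r_j(u)<t]=O(t\log n/s)$ for integers $1\le t\le s$. Summing over dyadic ranges gives
$$\mathbb E\,\frac1{r_j(u)+1}=O(\log^2n)/s,$$
as required. Sampling the radii and multipliers from grids with $n^3$ points preserves these bounds. □

*Proof of Theorem 1.2, Item 4.* Take $\eta\equiv n$ and use $\psi$ as the layout. Each pair is close with probability $O(\log^3n)/d(u,v)$. Now apply Lemma 4.1 with $S=V$, and then Lemma 1.3. □

If $U=V$, then the same layout proves Item 1, by the first bound in Lemma 4.1 and (3.2). We assume below that $U\ne V$.

### 4.3 The repaired layout

A *run* is a maximal interval of touched vertices in our ordering. Its *flanks* are the untouched vertices immediately before and after it. Every run has one or two flanks. By Lemma 3.4, we have the following property.

> **(F)** If an edge joins a vertex $u$ of a run to a vertex outside the run, then $u$ is adjacent to the flank on that side.

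A run is *stretched* if it has two flanks $a<b$ with $d(a,b)\ge5$. No edge covers both flanks of such a run, since they would then be adjacent. Removing the stretched runs leaves intervals that we call *blocks*.

Define the *depth*
$$h(u)=\max\{d(u,V\setminus U)-1,\ 0\}.$$
By (F), every touched vertex $u$ is within distance $h(u)+1$ of a flank of its run.

---

**Algorithm 4.1: Repair of the ordering**

**Step 1.** Compute the increasing layout $f_0$ of Lemma 1.3.

**Step 2.** Translate $f_0$ separately on each block to obtain $f_1$, so that the flanks of every stretched run satisfy
$$f_1(b)-f_1(a)=\tfrac12\big(d(a,b)-2\big).$$

**Step 3.** Set $\varphi=f_1$ on the untouched vertices. On a stretched run with flanks $a<b$, set
$$\varphi(u)=f_1(a)+\tfrac12\min\{d(a,u)-1,\ d(a,b)-2\}.$$
On any other run, fix a flank $a$. With $t(u)=\max\{4-h(u),0\}$, set
$$\varphi(u)=\max\Big\{f_1(a)-t(u),\ \min\{f_1(u),\ f_1(a)+t(u)\}\Big\}.$$

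**Step 4.** Sample $\psi$ from Lemma 4.2 with $\eta=\max\{h-4,0\}$. Return the ordering obtained by sorting $f=\varphi+\psi$.

---

**Lemma 4.3.** *The map $f$ is a layout.*

*Proof.* We first find $f(u)$ when a touched vertex $u$ is adjacent to a flank of its run. Here $h(u)=0$ and $\psi(u)=0$.

If the run is stretched, then Step 3 gives $u$ the value of that flank. If it is not stretched, then $|f_1(u)-f_1(a)|\le4$. Indeed, either $a$ is the only flank and is adjacent to $u$, or $u$ lies between two flanks at graph distance at most four. Hence $f(u)=f_1(u)$.

We now consider three types of edges.

- Along an edge inside a stretched run, each of $\varphi$ and $\psi$ changes by at most $1/2$.

- Consider an edge inside another run. Both $f_1$ and $t$ change by at most one, so the same holds for $\varphi$. If both ends have depth at most four, then $\psi$ vanishes at both. Otherwise both have depth at least four, and $\varphi$ is equal at the two ends.

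- Consider an edge not contained in a run. By (F), each touched end is adjacent to the flank facing the other end. Replace an end in a stretched run by that flank, which does not change its value. The two resulting vertices lie in one block, and are equal or form a covered pair. On both of them $f=f_1$, so their values differ by at most one. □

**Lemma 4.4.** *Let $x<y$ be untouched. If they are close under $f$, then they are adjacent. Moreover,*
$$d(x,y)\le5\big(f(y)-f(x)\big)+1. \tag{4.2}$$

*Proof.* Under $f_1$, different blocks are at least $3/2$ apart. Within a block, a close pair of untouched vertices is covered, and so is an edge by Lemma 3.4. This proves the first claim.

Suppose that $x,y$ lie in one block. Two successive untouched vertices in a block have graph distance at most four. If a run lies between them, this holds because the run is not stretched. Otherwise they are consecutive in the ordering, so connectivity makes them a covered pair and hence an edge.

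Starting at $x$, repeatedly move to the first later untouched vertex, up to $y$, that is not adjacent to the current vertex. Each move has graph distance at most five and increases $f$ by more than one. When no move remains, the current vertex is equal or adjacent to $y$. This proves (4.2) within a block.

Crossing a stretched run with $D=d(a,b)\ge5$ increases $f$ by $(D-2)/2$, and
$$D+1\le\tfrac52(D-2).$$
This pays for the crossing and for the additive term of the next block. Summing proves (4.2). □

### 4.4 Counting the stored zeros

*Proof of Theorem 1.2, Item 1.* By Lemma 4.4, pairs of untouched vertices contribute nothing to $z(f)$. The same lemma shows that the untouched vertices in a closed unit interval form a clique. Thus each touched vertex is close to at most $2\omega$ untouched vertices. These pairs contribute at most $2\omega|U|$.

Now let $u,v\in U$ be distinct, with $H=h(u)\ge h(v)$. Choose untouched vertices $x,y$ within distance $H+1$ of $u,v$, respectively. If $u$ and $v$ are close, then $|f(x)-f(y)|\le2H+3$, because $f$ is a layout. By (4.2),
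$$d(u,v)\le2(H+1)+5(2H+3)+1=12H+18 .$$

Consequently, if $d(u,v)\ge132$ and the pair can be close, then
$$\eta(u)=H-4\ge d(u,v)/24.$$
The map $\varphi$ is fixed before $\psi$ is sampled. Lemma 4.2, with $c=\varphi(v)-\varphi(u)$, therefore gives
$$\Pr[u,v\text{ are close}]=O(\log^3n)/d(u,v).$$
For $d(u,v)<132$ this bound is trivial.

Applying Lemma 4.1 with $S=U$, and then (3.2), we obtain
$$\mathbb E\,z(f)\le2\omega|U|+O(\log^4n)\,\omega\,(k+|U|)=O(\omega k\log^{9/2}n).$$
Sorting does not increase the cost, by Lemma 1.3. □

## 5 Conclusion

We have shown that **PIC** can be approximated within the clique number times a polylogarithmic factor, and that no smaller power of the clique number is attainable unless NP has efficient algorithms. Large cliques are hard to place because they cannot overlap cheaply, so the paths between them impose exact bandwidth constraints. The obstruction disappears if $O(k\sqrt{\log n})$ nonzeros may be dropped.

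We have not optimized the powers of $\log n$. Our results also do not settle the approximability of minimum fill-in, for which the instances of Section 2 have optimal value zero.
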